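# A Short Proof of Asymptotic Normality in the Single-Index Quantile Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the central limit theorem for the index estimator in the quantile factor model of Xu and Fan (2025). A fitted value of a quantile regression equals the corresponding response clipped to an interval determined by the other observations. This fact bounds both the mean and the mean square of the Bahadur remainder without an empirical process expansion. One eigenvector identity and a martingale limit theorem finish the proof. The printed theorem needs repair, because its hypotheses are incompatible and its covariance and centering fail in a simple example. We prove a corrected version and list every change.

*Keywords:* Quantile factor model, single index, Bahadur representation, leave-one-out

## 1 Introduction

Characteristic-based factor models describe how risk exposures vary with observable features of an asset. Xu and Fan (2025), henceforth XF, let each loading in a quantile factor model be an unknown function of a linear index. Their main inferential result, Theorem 3.5, is the $\sqrt{NT}$-asymptotic normality of the estimated index parameter.

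The difficulty is that the estimator pools $T$ nonsmooth regressions of growing dimension, each based on only $N$ observations. XF use a Bahadur representation that is uniform over dates, and then study a rotation matrix as in Bai (2003) and Bai and Ng (2013). We take this description from their main text, since the version available to us defers the proofs to a longer manuscript.

Our route is shorter. We multiply the first-order condition by the Bahadur remainder and take expectations, one observation at a time. The clipping property makes each term one-dimensional, and a count of zero residuals bounds the total. No chaining, symmetrization or stochastic equicontinuity is needed. The rotation matrix also disappears, because the index estimator depends only on the direction of one eigenvector.

The closest work on factor models is Chen (2022), who combines cross-sectional sieve quantile regressions with principal components and derives limit distributions for finite $T$ by empirical process methods. The idea of bounding the mean of the remainder separately from its fluctuations comes from Volgushev, Chao and Cheng (2019) and Galvao, Gu and Volgushev (2020), who also use empirical processes. For scalar fixed effects, Chiang and Wu (2026) and Arellano, Higgins and Weidner (2026) obtain the bias from exact order-statistic and leave-one-out identities.

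Our ingredients have precedents too. The count of zero residuals goes back to Koenker and Bassett (1978). Close relatives of the clipping property appear in the degrees-of-freedom formula of Li and Zhu (2008) and the leave-one-out analyses of El Karoui et al. (2013) and Gibbs, Cherian and Candès (2025). Localization by convexity (Pollard 1991) and eigenvector perturbation (Anderson 1963) are classical, and Duttweiler (1973) found the mean square of the remainder for a sample quantile. We have not seen clipping used to bound that mean square in regression.

The statement of the theorem requires care. XF's hypotheses contradict each other (Proposition 3.1), which proves their theorem as printed, but only vacuously. We therefore prove a version with satisfiable hypotheses. It keeps their estimator, their dependence structure and their whole range of $T$. It adds the conditions listed in Section 3.1, and it corrects the covariance and the centering. We also obtain convergence rates and the factor limit theorem. We do not treat the refitted loading functions or covariance estimation.

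Section 2 recalls the estimator, Section 3 states the results, Section 4 shows why the conclusion must change, and Section 5 concludes. The proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. Positive constants $c,C$ may change between occurrences but never depend on $i,t,m,N,T$.

## 2 Methodology

### 2.1 Model

Fix $\tau\in(0,1)$ and integers $r,d$. For $i\le N$ and $t\le T$, let
$$y_{it}=\sum_{k=1}^r f_{t(k)}\lambda_k(x_{it}'\theta_k)+\epsilon_{it},\qquad x_{it}\in\mathbb R^d,$$
where $\epsilon_{it}$ has conditional $\tau$-quantile zero. Expand $\lambda_k=\sum_\ell b_{k,\ell}h_\ell$ in the Hermite polynomials that are orthonormal under the standard normal law.

The vector $H_{it}\in\mathbb R^M$, with $M=O(m^d)$, lists the products $\mathcal H_{\mathbf p}(x_{it})=\prod_jh_{p_j}(x_{it(j)})$ for $|\mathbf p|<m$. Let $\gamma_k\in\mathbb R^M$ have entries
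$$\gamma_{k,\mathbf p}=b_{k,|\mathbf p|}\Big(\frac{|\mathbf p|!}{p_1!\cdots p_d!}\Big)^{1/2}\prod_j\theta_{k(j)}^{p_j},$$
and put $\Gamma=[\gamma_1,\dots,\gamma_r]$ and $\psi_t=\Gamma f_t$. The truncation error $\eta_{it}$ is defined by
$$y_{it}=H_{it}'\psi_t+\eta_{it}+\epsilon_{it}.$$

### 2.2 Model Identification

Fix the index $k$ of interest and a degree $\ell$ with $1\le\ell<m$.

**Assumption 2.1.**

(i) $T^{-1}\sum_tf_tf_t'=I_r$ and $\Gamma'\Gamma=V=\operatorname{diag}(v_1,\dots,v_r)$. Moreover, $v_1\le C$ and $v_j-v_{j+1}\ge c$ for $j\le r$, where $v_{r+1}=0$.

(ii) Each $\theta_j$ has unit length and a positive first entry.

(iii) $b_{k,\ell}\neq0$. If $\ell\ge2$, no entry of $\theta_k$ is zero.

Let $\iota_j$ be the $j$th unit multi-index. With fractional powers applied to absolute values, XF's recovery formulas amount to the map
$$\vartheta(z)=\frac{|z_{\ell\iota_1}|^{1/\ell}}{\big(\sum_j|z_{\ell\iota_j}|^{2/\ell}\big)^{1/2}}\Big(1,\frac{z_{(\ell-1)\iota_1+\iota_2}}{\sqrt\ell\,z_{\ell\iota_1}},\dots,\frac{z_{(\ell-1)\iota_1+\iota_d}}{\sqrt\ell\,z_{\ell\iota_1}}\Big)'.$$
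This map satisfies $\vartheta(\gamma_k)=\theta_k$ and is unchanged when $z$ is rescaled. It involves a fixed finite set of coordinates, and by (iii) it is smooth near $\gamma_k$.

Write $\dot\vartheta_k$ for its Jacobian at $\gamma_k$. For $\ell=1$ we have $\dot\vartheta_k=b_{k,1}^{-1}(I_d-\theta_k\theta_k')Q_1$, where $Q_1$ selects the coordinates of degree one.

### 2.3 Estimation

XF's estimator has three steps.

1. With $\rho_\tau(e)=e(\tau-1\{e<0\})$ and $a>0$, compute for each date
$$\widehat\psi_t=\arg\min_\psi\ \frac1N\sum_i\rho_\tau(y_{it}-H_{it}'\psi)+\frac a2\|\psi\|^2 .$$
2. Let $\widehat\Psi$ have rows $\widehat\psi_t'$. Let $\widehat V=\operatorname{diag}(\widehat v_1,\dots,\widehat v_r)$ contain the $r$ leading eigenvalues of $T^{-1}\widehat\Psi\widehat\Psi'$, and let $\widehat F/\sqrt T$ contain corresponding orthonormal eigenvectors. Put $\widehat\Gamma=T^{-1}\widehat\Psi'\widehat F$.
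3. Put $\widehat\theta_k=\vartheta(\widehat\gamma_k)$.

XF's displayed objective corresponds to $a=Ta_{NT}$, whereas their rates suggest $a=a_{NT}$. We state all conditions in terms of $a$. We choose column signs so that $\gamma_j'\widehat\gamma_j\ge0$, which does not affect $\widehat\theta_k$.

## 3 Asymptotic Theory

### 3.1 Assumptions

XF take $m\asymp N^{\delta_1}$, $T\asymp N^{\delta_2}$ and $a_{NT}\asymp N^{\delta_3}$, with $0<\delta_1<1/(9d)$, $0<\delta_2\le1$ and $\delta_3<-1/2$. Their Assumption 3.1 bounds the population Gram matrix from below and requires $\mathbb E|\mathcal H_{\mathbf p}(x_{it})|^{4+\delta}=O(|\mathbf p|^d)$.

**Proposition 3.1.** *If $N^{-1}\sum_i\mathbb E[H_{it}H_{it}']\succeq cI_M$, then $\max_i\mathbb E\,h_j(x_{it(1)})^4\ge c\binom{2j}{j}$ whenever $2j<m$. Hence parts (ii) and (iv) of XF's Assumption 3.1 cannot both hold when $m\to\infty$.*

We therefore let the size of the basis enter as a parameter. Define
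$$\kappa_t=\max_i\|H_{it}\|\ge1,\qquad \bar\kappa=\max_t(\mathbb E\kappa_t^4)^{1/4},\qquad \alpha_t=a(1+\|\psi_t\|)+\Big(\frac1N\sum_i\eta_{it}^2\Big)^{1/2}.$$

**Assumption 3.1.** There is a filtration, possibly depending on $N$, such that $f_t$ and $x_{it}$ are $\mathcal F_{t-1}$-measurable and $\epsilon_{it}$ is $\mathcal F_t$-measurable. Given $\mathcal F_{t-1}$, the errors $\epsilon_{1t},\dots,\epsilon_{Nt}$ are independent, each is negative with probability $\tau$, and their densities $g_{it}$ are $C$-Lipschitz with $g_{it}(0)\ge c$. Also, $\mathbb E\|f_t\|^4\le C$.

**Assumption 3.2.** With probability tending to one, for all $t\le T$,
$$cI_M\preceq\frac1N\sum_iH_{it}H_{it}'1\{\|H_{it}\|\le N^{1/3}\}\preceq\Sigma_t:=\frac1N\sum_iH_{it}H_{it}'\preceq CI_M.\tag{1}$$

**Assumption 3.3.** (i) $T\to\infty$ and $T=O(N)$. (ii) $\bar\kappa^2M^3\ln^6N=o(N)$. (iii) $\max_t\alpha_t=o_P(N^{-1/2})$.

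Assumption 3.1 is contained in XF's conditions, and Assumption 3.3(i) covers every $\delta_2\in(0,1]$. Their moment bound would give $\bar\kappa^4\le CNm^{3d}$, so Assumption 3.3(ii) would hold throughout their range $\delta_1<1/(9d)$. Their condition on the density of the index is not needed.

We add three requirements.

- Assumption 3.2 is a sample version of their Gram condition, uniform over dates. A population condition alone would allow all units to share the same characteristics at each date.
- Assumption 3.3(iii) controls the penalty and the truncation error. For bounded factors its penalty part is $a=o(N^{-1/2})$. Its truncation part is stronger than XF's condition, which permits arbitrarily slow polynomial decay.
- Assumption 2.1 makes the eigenvalue gaps uniform in $m$ and makes $\vartheta$ differentiable.

Appendix A.1 verifies Assumptions 3.2 and 3.3 for Gaussian characteristics with $m\to\infty$.

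### 3.2 Asymptotic Properties

Put $\Lambda_t=N^{-1}\sum_ig_{it}(0)H_{it}H_{it}'$ and $\Omega_t=\tau(1-\tau)\Lambda_t^{-1}\Sigma_t\Lambda_t^{-1}$. The bias is governed by
$$\beta=a+\Big(\frac1{NT}\sum_{i,t}\eta_{it}^2\Big)^{1/2}+\frac{\bar\kappa M}{N},$$
which is $o_P(N^{-1/2})$ under Assumption 3.3.

We first give the counterparts of XF's Theorems 3.2 and 3.3. Let $\varpi=(NT)^{-1/2}+\beta$, and let $R=V(T^{-1}\sum_tf_t\widehat f_t')\widehat V^{-1}$ be their rotation matrix.

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1–3.3 hold.*

*(i) $\|\widehat V-V\|+\|R-I_r\|+\|\widehat\theta_k-\theta_k\|=O_P(\varpi)$.*

*(ii) $\|\widehat\Gamma-\Gamma\|=O_P(\sqrt{M/(NT)}+\beta)$ and $T^{-1}\sum_t\|\widehat f_t-f_t\|^2=O_P(1/N)$.*

*(iii) For each fixed $t$, $(V^{-1}\Gamma'\Omega_t\Gamma V^{-1})^{-1/2}\sqrt N(\widehat f_t-f_t)\overset d\to N(0,I_r)$.*

For the main result, let $W_k$ be the Moore–Penrose inverse of $v_kI_M-\Gamma\Gamma'$, and put
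$$K_t=\dot\vartheta_kW_k\{(\gamma_k'\psi_t)I_M+\psi_t\gamma_k'\}.$$

**Theorem 3.2.** *Let Assumptions 2.1 and 3.1–3.3 hold, and suppose that $T^{-1}\sum_tK_t\Omega_tK_t'$ converges in probability to a constant matrix $\Xi_k$. Then*
$$\sqrt{NT}\,(\widehat\theta_k-\theta_k-B_k)\overset d\to N(0,\Xi_k),$$
*where $B_k$, the average of conditional means defined in (A.5), is $O_P(\beta)$. In particular,*
$$\sqrt{NT}\,(\widehat\theta_k-\theta_k)\overset d\to N(0,\Xi_k)$$
*whenever $NTa^2\to0$, $\sum_{i,t}\eta_{it}^2=o_P(1)$ and $T\bar\kappa^2M^2=o(N)$.*

As in XF, the existence of the limiting covariance is a hypothesis. For fixed $m$ and bounded characteristics, the last condition reads $T=o(N)$, and the next section shows that it cannot be weakened to $T=O(N)$. We do not claim that its dependence on $M$ and $\bar\kappa$ is sharp.

## 4 Understanding the Covariance and the Bias

No example can satisfy all of XF's hypotheses, so we hold $m$ fixed. Take $r=\ell=1$, $d=m=2$, $\tau=1/2$, $f_t=1$, $\theta=(1,1)'/\sqrt2$ and $\lambda(w)=bw$ with $0<b\le1$. Let the $x_{it}$ be i.i.d. uniform on a centered rectangle with covariance $\operatorname{diag}(1,1/2)$. Let the errors be i.i.d. centered normal with density $1/2$ at zero, independent of the characteristics.

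Here $\eta_{it}=0$ and $\gamma=b(0,\theta')'$. By Hoeffding's inequality, $\Sigma_t\to\Sigma=\operatorname{diag}(1,1,1/2)$ in probability, uniformly in $t$. Our assumptions hold if $T\to\infty$, $T=O(N)$ and $a=o(N^{-1/2})$.

**Covariance.** The formula printed in XF's Theorem 3.5 equals
$$b^{-2}Q_1(I_3+2b^{-2}\gamma\gamma')\Sigma^{-1}(I_3+2b^{-2}\gamma\gamma')Q_1',$$
which is positive definite. But $\widehat\theta$ and $\theta$ are unit vectors, so $\theta'(\widehat\theta-\theta)\le0$ always. A nonsingular normal limit is therefore impossible. Theorem 3.2 instead gives the rank-one matrix $b^{-2}\Pi\Sigma^{-1}\Pi'$, where $\Pi=(I_2-\theta\theta')Q_1$.

**Bias.** Since $\dot\vartheta W=b^{-3}\Pi$ and $\Pi\gamma=0$, formula (A.5) becomes
$$B=\frac1T\sum_t\Big\{b^{-1}\Pi\,\mathbb E_{t-1}u_t+b^{-3}\Pi\,\mathbb E_{t-1}[u_tu_t']\gamma\Big\},$$
where $u_t$ is the localized first-step error of Appendix A.2. In the notation of that appendix, $\mu_t=-a\gamma$ and $J_t\to\Sigma/2$. Proposition A.1 gives $\|\mathbb E_{t-1}\Delta_t\|\le C/N$ and $N\mathbb E_{t-1}[u_tu_t']\to\Sigma^{-1}$, uniformly in $t$ in probability. With $q=b^{-1}\Pi\Sigma^{-1}\gamma=(-1,1)'/(2\sqrt2)$, it follows that
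$$\Big\|B-\Big(\frac1{b^2N}-2a\Big)q\Big\|\le\frac C{bN}+o_P(a+N^{-1}),$$
where $C$ does not depend on $b$.

If $T=N$, $a=N^{-2}$ and $b$ is a small constant, then $\sqrt{NT}\,q'B\ge c$ with probability tending to one. If $T\asymp N^{\delta_2}$ with $\delta_2<1$ and $a=(NT)^{-1/2}$, then $\sqrt{NT}B\to-2q$ in probability. Both choices lie in XF's ranges for $\delta_2$ and $\delta_3$, under either reading of the penalty. In both cases Theorem 3.2 rules out a mean-zero normal limit for $\sqrt{NT}(\widehat\theta-\theta)$.

## 5 Conclusion

Asymptotic normality of the index estimator follows from the clipping property, an eigenvector identity and the martingale central limit theorem. The same calculation corrects the covariance and bounds the bias. Estimating that bias when $T\asymp N$ is a natural next problem.

## References

Anderson, T. W. (1963). Asymptotic theory for principal component analysis. *Annals of Mathematical Statistics* 34, 122–148.

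Arellano, M., Higgins, A. and Weidner, M. (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

Bai, J. and Ng, S. (2013). Principal components estimation and identification of static factors. *Journal of Econometrics* 176, 18–29.

Chen, Q. (2022). Robust estimation of conditional factor models. arXiv:2204.00801.

Chiang, H. D. and Wu, W. B. (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

Duttweiler, D. L. (1973). The mean-square error of Bahadur's order-statistic approximation. *Annals of Statistics* 1, 446–453.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS* 110, 14557–14562.

Galvao, A. F., Gu, J. and Volgushev, S. (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. *Journal of Econometrics* 218, 178–215.

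Gibbs, I., Cherian, J. J. and Candès, E. J. (2025). Correcting the coverage bias of quantile regression. arXiv:2511.00820.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46, 33–50.

Li, Y. and Zhu, J. (2008). $L_1$-norm quantile regression. *Journal of Computational and Graphical Statistics* 17, 163–185.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7, 186–199.

Volgushev, S., Chao, S.-K. and Cheng, G. (2019). Distributed inference for quantile regression processes. *Annals of Statistics* 47, 1634–1662.

Xu, R. and Fan, Q. (2025). Single-index quantile factor model with observed characteristics. arXiv:2506.19586.

## Appendix

Section A.1 concerns the assumptions. Section A.2 proves the theorems, using two lemmas established in Section A.3. The theorems rely on three standard results.

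- *Hoeffding's inequality.* If the $X_i$ are independent and $|X_i|\le c_i$, then $\mathbb P(|\sum_i(X_i-\mathbb EX_i)|\ge s)\le2\exp\{-s^2/(2\sum_ic_i^2)\}$.
- *Weyl's inequality.* Adding a symmetric matrix $A$ moves each ordered eigenvalue of a symmetric matrix by at most $\|A\|$.
- *The martingale central limit theorem* (Hall and Heyde 1980, Corollary 3.1 and the accompanying remarks, with the Cramér–Wold device). Suppose a square-integrable martingale difference array satisfies the conditional Lindeberg condition, and its summed conditional covariances converge in probability to a constant $\Xi$. Then its row sums converge in law to $N(0,\Xi)$.

### A.1 Understanding the Assumptions

**Proof of Proposition 3.1.** The leading coefficient of $h_j$ is $(j!)^{-1/2}$, so the coefficient of $h_{2j}$ in the expansion of $h_j^2$ is $\binom{2j}{j}^{1/2}$. For $2j<m$ we can therefore write $h_j(x_{it(1)})^2=z'H_{it}$ with a fixed vector $z$ satisfying $\|z\|^2\ge\binom{2j}j$. Hence
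$$\frac1N\sum_i\mathbb E\,h_j(x_{it(1)})^4\ge c\binom{2j}j\ge c2^j.$$
XF's moment bound makes the left side $O(j^d)$, which is impossible as $j\to\infty$. ∎

**A design with a growing sieve.** Let $x_{it}\sim N(0,I_d)$ be independent across $i$, let $m=o(\ln N)$, and let $T=O(N)$. Gaussian hypercontractivity gives $\|\mathcal H_{\mathbf p}\|_{L^s}\le(s-1)^{|\mathbf p|/2}$ for $s\ge2$ (Janson 1997, Chapter 5). Thus $\mathbb E\|H_{it}\|^s=N^{o(1)}$ for every fixed $s$. Since $\bar\kappa^s\le N\mathbb E\|H_{it}\|^s$ for every $s\ge4$, we get $\bar\kappa=N^{o(1)}$, and Assumption 3.3(ii) holds.

Independence gives $\mathbb E\|\Sigma_t-I_M\|_F^4\le N^{-2+o(1)}$, and Markov's inequality gives $\mathbb P(\|H_{it}\|>N^{1/3})\le N^{-8/3+o(1)}$. Union bounds now yield Assumption 3.2.

For the sine and cosine links in XF's simulations, $b_{k,j}^2\le C/j!$. With $m=\lceil\ln N/\sqrt{\ln\ln N}\rceil$, the truncation error is smaller than every power of $1/N$. If also $a\le1/N$, Assumption 3.3(iii) and the three conditions for a centered limit hold for every $\delta_2<1$.

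### A.2 Proof of the Main Results

Put $\nu=\sqrt{M/N}\ln N$. Assumption 3.3(ii) says that $N\bar\kappa\nu^3\to0$. In particular, $\nu=o(N^{-1/3})$ and $M=o(N^{1/3})$. We take $N$ large throughout and write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$.

Let $e_{it}=\epsilon_{it}+\eta_{it}$ have conditional distribution function $G_{it}$. Its density is $C$-Lipschitz and integrates to one, so it is uniformly bounded. Put $\xi_{it}=G_{it}(0)-1\{e_{it}<0\}$ and
$$J_t=\frac1N\sum_iG_{it}'(0)H_{it}H_{it}'+aI_M,\qquad \sigma_t=\frac1NJ_t^{-1}\sum_iH_{it}\xi_{it},$$
$$\mu_t=\frac1N\sum_iH_{it}\{\tau-G_{it}(0)\}-a\psi_t.$$
Let $u_t$ minimize
$$\mathcal L_t(z)=\frac1N\sum_i\rho_\tau(e_{it}-H_{it}'z)+\frac a2\|\psi_t+z\|^2$$
over the ball $\|z\|\le\nu$. By convexity, $u_t=\widehat\psi_t-\psi_t$ whenever $\|u_t\|<\nu$. The Bahadur remainder is
$$\Delta_t=u_t-\sigma_t-J_t^{-1}\mu_t.$$

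Let $\mathcal G_t\in\mathcal F_{t-1}$ be the event that (1) holds at date $t$ and $\sqrt N\alpha_t\le c_0$, where $c_0$ is a small constant. All the $\mathcal G_t$ occur with probability tending to one. Off $\mathcal G_t$, we reset $u_t,\sigma_t,\mu_t,\Delta_t$ to zero.

On $\mathcal G_t$ we have $|\eta_{it}|\le c_0$, so $G_{it}'(0)=g_{it}(-\eta_{it})\ge c$. Also, (1) gives $\|N^{-1}\sum_iH_{it}c_i\|^2\le CN^{-1}\sum_ic_i^2$ for any real $c_i$. Consequently,
$$cI_M\preceq J_t\preceq CI_M,\qquad\|\mu_t\|\le C\alpha_t\le CN^{-1/2},\qquad\mathbb E_{t-1}[\sigma_t\sigma_t']\preceq \frac CNI_M,\qquad\|\Delta_t\|\le C.\tag{A.1}$$

**Proposition A.1.** *Almost surely,*
$$\mathbb E_{t-1}\|\Delta_t\|^2\le C\kappa_t\nu^3,\qquad\|\mathbb E_{t-1}\Delta_t\|+\mathbb E_{t-1}\|u_t\|^2\le C\kappa_t\Big(\frac MN+\kappa_t\nu^3\Big).$$

*Proof.* Condition on $\mathcal F_{t-1}$, work on $\mathcal G_t$, and drop the subscript $t$. Write $\widehat e_i=H_i'u$, and let $\mathbb E^i$ denote integration over $e_i$ alone.

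By Lemma A.1, the event $\mathcal E=\{\|u\|<\nu,\ \|\Delta\|\le2\nu\}$ has probability at least $1-N^{-2}$. By Lemma A.2, $\widehat e_i$ is $e_i$ clipped to an interval $[L_i,U_i]\subset[-\kappa\nu,\kappa\nu]$ that does not depend on $e_i$. Moreover, $p_i=G_i(U_i)-G_i(L_i)$ satisfies
$$\sum_i\mathbb Ep_i=\sum_i\mathbb P(e_i=\widehat e_i)\le M.\tag{A.2}$$

Clipping gives $1\{e_i<\widehat e_i\}=1\{e_i<L_i\}$. Define
$$w_i=G_i(L_i)-1\{e_i<L_i\}-\xi_i,\qquad\mathcal R=J\Delta-\frac1N\sum_iH_iw_i.$$
Then $\mathbb E^iw_i=0$ and $\mathbb E^i|w_i|\le2|G_i(L_i)-G_i(0)|\le C\kappa\nu$.

*The mean.* On $\mathcal E$, the first-order condition reads
$$\frac1N\sum_iH_i(\tau-1\{e_i<L_i\}-s_i)=a(\psi+u)$$
for some $s_i$ with $0\le s_i\le1\{e_i=\widehat e_i\}$. Substituting the definitions gives
$$\mathcal R=\frac1N\sum_iH_i\big[G_i(0)+G_i'(0)\widehat e_i-G_i(L_i)-s_i\big].$$
The density is Lipschitz and $0\le G_i(\widehat e_i)-G_i(L_i)\le p_i$. So the bracket is at most $C\widehat e_i^{\,2}+p_i+1\{e_i=\widehat e_i\}$ in absolute value. Off $\mathcal E$ we still have $\|\mathcal R\|\le C$. Since $J\,\mathbb E\Delta=\mathbb E\mathcal R$, (1) and (A.2) yield
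$$\|\mathbb E\Delta\|\le C\,\mathbb E\|\mathcal R\|\le C\kappa\Big(\mathbb E\|u\|^2+\frac MN\Big)\le C\kappa\nu^2.\tag{A.3}$$

*The mean square.* We already have $\mathbb E\|\Delta\|^2\le C\nu^2$, which proves the claim unless $\kappa\nu$ is below a small constant. In that remaining case $G_i'\ge c$ on $[-\kappa\nu,\kappa\nu]$, so $U_i-L_i\le Cp_i$.

As $e_i$ varies with the other errors fixed, $H_i'\Delta$ stays in an interval of length
$$U_i-L_i+N^{-1}H_i'J^{-1}H_i\le C(p_i+N^{-1}\|H_i\|^2).$$
Because $\mathbb E^iw_i=0$, it follows that
$$|\mathbb E^i[w_iH_i'\Delta]|\le C\kappa\nu\,(p_i+N^{-1}\|H_i\|^2).$$
Now multiply the definition of $\mathcal R$ by $\Delta'$. Using (A.2), (A.3) and $\operatorname{tr}\Sigma\le CM$,
$$\begin{aligned}c\,\mathbb E\|\Delta\|^2\le\mathbb E[\Delta'J\Delta]&=\frac1N\sum_i\mathbb E[w_iH_i'\Delta]+\mathbb E[\Delta'\mathcal R]\\&\le C\kappa\nu\frac MN+2\nu\,\mathbb E\|\mathcal R\|+\frac C{N^2}\le C\kappa\nu^3.\end{aligned}$$

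Together with (A.1), this gives $\mathbb E\|u\|^2\le C(M/N+\kappa\nu^3)$. Inserting that bound in (A.3) completes the proof. ∎

We now pool the dates. Put
$$A_t=u_t\psi_t'+\psi_tu_t'+u_tu_t',\qquad A=\frac1T\sum_tA_t,\qquad Z=\frac1T\sum_t(\sigma_t\psi_t'+\psi_t\sigma_t').$$
By Lemma A.1 and $T/N^2\to0$, with probability tending to one $u_t=\widehat\psi_t-\psi_t$ for all $t$. On that event,
$$T^{-1}\widehat\Psi'\widehat\Psi=\Gamma\Gamma'+A.\tag{A.4}$$
The centering term in Theorem 3.2 is
$$B_k=\dot\vartheta_kW_k\bar A\gamma_k,\qquad \bar A=\frac1T\sum_t\mathbb E_{t-1}A_t.\tag{A.5}$$

**Proposition A.2.** *We have $B_k=O_P(\beta)$ and*
$$\widehat\theta_k-\theta_k=B_k+\frac1T\sum_tK_t\sigma_t+o_P\big((NT)^{-1/2}\big).$$

*Proof.* By Proposition A.1, and then the Cauchy–Schwarz and Markov inequalities,
$$\|\bar A\|\le\frac CT\sum_t(1+\|f_t\|)\Big\{\alpha_t+\kappa_t\Big(\frac MN+\kappa_t\nu^3\Big)\Big\}=O_P(\beta).\tag{A.6}$$
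Here we used $T^{-1}\sum_t\|f_t\|^2=r$ and $\bar\kappa\nu^3=o(1/N)$. The eigenvalue gaps give $\|W_k\|\le C$, so $B_k=O_P(\beta)$.

The matrix $A-\bar A-Z$ is the average of the martingale differences obtained by centering $\Delta_t\psi_t'+\psi_t\Delta_t'+u_tu_t'$. By orthogonality,
$$\mathbb E\|A-\bar A-Z\|_F^2\le\frac C{T^2}\sum_t\big(\nu^3\,\mathbb E[\kappa_t\|f_t\|^2]+\nu^4\big)\le\frac{C\bar\kappa\nu^3}{T}=o\Big(\frac1{NT}\Big).\tag{A.7}$$
In the same way, (A.1) gives $\mathbb E\|Z\|_F^2\le CM/(NT)$. Since $\beta=o_P(N^{-1/2})$, $M=o(N^{1/3})$ and $T=O(N)$,
$$\|A\|=O_P\big(\sqrt{M/(NT)}+\beta\big),\qquad\|A\|^2=o_P\big((NT)^{-1/2}\big).\tag{A.8}$$

Step 2 of the estimator and (A.4) give $(\Gamma\Gamma'+A)\widehat\gamma_k=\widehat v_k\widehat\gamma_k$ and $\|\widehat\gamma_k\|^2=\widehat v_k$. The null space of $v_kI_M-\Gamma\Gamma'$ is spanned by $\gamma_k$. Hence, with $\omega=\gamma_k'\widehat\gamma_k/v_k\ge0$,
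$$\widehat\gamma_k-\omega\gamma_k=W_k\{A-(\widehat v_k-v_k)I_M\}\widehat\gamma_k.\tag{A.9}$$
By Weyl's inequality, $|\widehat v_k-v_k|\le\|A\|$. The right side of (A.9) is therefore $O(\|A\|)$, and it is orthogonal to $\gamma_k$. Thus
$$\widehat v_k=\omega^2v_k+O(\|A\|^2),\qquad\omega=1+O(\|A\|),\qquad\widehat\gamma_k=\gamma_k+O(\|A\|).\tag{A.10}$$

Substituting into (A.9) and using $W_k\gamma_k=0$, we obtain $\widehat\gamma_k/\omega=\gamma_k+W_kA\gamma_k+O(\|A\|^2)$. Since $\vartheta$ is smooth and scale invariant,
$$\widehat\theta_k-\theta_k=\dot\vartheta_kW_kA\gamma_k+O(\|A\|^2).$$
Now apply (A.7), (A.8) and the identity $\dot\vartheta_kW_kZ\gamma_k=T^{-1}\sum_tK_t\sigma_t$. ∎

**Proof of Theorem 3.2.** By Proposition A.2, it suffices to find the limit of
$$\sqrt{\frac NT}\sum_tK_t\sigma_t=\sum_t\sum_i\frac{1_{\mathcal G_t}K_tJ_t^{-1}H_{it}\xi_{it}}{\sqrt{NT}}.$$
Ordered by $t$ and then by $i$, the summands are martingale differences.

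On $\mathcal G_t$, (1) gives $\|H_{it}\|^2\le CN$. Each summand is therefore bounded by the predictable quantity $C\|f_t\|/\sqrt T$. Since $\max_t\|f_t\|=O_P(T^{1/4})$, the conditional Lindeberg condition holds.

Finally, $a\to0$ and $\max_{i,t}|\eta_{it}|\le\sqrt N\max_t\alpha_t=o_P(1)$. So $G_{it}(0)-\tau$ and $\|J_t-\Lambda_t\|$ are $o_P(1)$ uniformly in $i$ and $t$, and
$$\max_t\|N\mathbb E_{t-1}[\sigma_t\sigma_t']-\Omega_t\|=o_P(1).\tag{A.11}$$
Because $T^{-1}\sum_t\|K_t\|^2\le C$, the summed conditional covariances converge to $\Xi_k$. The martingale central limit theorem gives the first assertion. The three additional conditions give $\sqrt{NT}\beta=o_P(1)$, and hence the second. ∎

**Proof of Theorem 3.1.** The rate for $\widehat\theta_k$ follows from Proposition A.2 and (A.1). Relations (A.9) and (A.10) hold for every column, so (A.8) gives the rate for $\widehat\Gamma$.

By (A.1), $\mathbb E\|\Gamma'Z\Gamma\|_F^2\le C/(NT)$. Using (A.6)–(A.10), for all $j,k\le r$,
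$$(\widehat v_k-v_j)\gamma_j'\widehat\gamma_k=\gamma_j'A\widehat\gamma_k=\gamma_j'A\gamma_k+O(\|A\|^2)=O_P(\varpi).$$
Taking $j=k$ gives $\widehat V-V=O_P(\varpi)$, and then $\omega-1=O_P(\varpi)$ by (A.10). Taking $j\ne k$ bounds the off-diagonal entries of $\Gamma'\widehat\Gamma$. Thus $\Gamma'\widehat\Gamma-V=O_P(\varpi)$.

Step 2 also gives $\widehat f_t=\widehat V^{-1}\widehat\Gamma'(\Gamma f_t+u_t)$. Since $\|u_t\|\le\nu$ and $\nu\|A\|=O_P(\varpi)$, uniformly in $t$,
$$\widehat f_t-f_t=V^{-1}\Gamma'u_t+(1+\|f_t\|)\,O_P(\varpi).\tag{A.12}$$
By (A.1) and Proposition A.1, $\mathbb E_{t-1}\|\Gamma'u_t\|^2\le C(N^{-1}+\kappa_t\nu^3)$. As $\varpi=o_P(N^{-1/2})$, this proves the average rate in (ii).

The same bound shows that the martingale part of $T^{-1}\sum_tf_tu_t'\Gamma$ is $O_P((NT)^{-1/2})$. Its predictable part is $O_P(\beta)$, as in (A.6). Hence (A.12) gives $T^{-1}\sum_tf_t\widehat f_t'=I_r+O_P(\varpi)$, and the rate for $R$ follows.

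For fixed $t$, (A.12), Proposition A.1 and Assumption 3.3(iii) give
$$\sqrt N(\widehat f_t-f_t)=\sqrt NV^{-1}\Gamma'\sigma_t+o_P(1).$$
The leading term is a sum of conditionally independent centered vectors, each bounded by $C\kappa_t/\sqrt N=o_P(1)$. The matrix $V^{-1}\Gamma'\Omega_t\Gamma V^{-1}$ is $\mathcal F_{t-1}$-measurable and has eigenvalues in $[c,C]$ on $\mathcal G_t$. After standardizing by it, (A.11) and the martingale central limit theorem give (iii). ∎

### A.3 Preliminary Lemmas

In both lemmas we condition on $\mathcal F_{t-1}$, work on $\mathcal G_t$ and drop the subscript $t$.

**Lemma A.1.** *With probability at least $1-N^{-2}$, $\|u\|<\nu$ and $\|\Delta\|\le2\nu$.*

*Proof.* For $\|z\|=\nu$,
$$\mathbb E[\mathcal L(z)-\mathcal L(0)]=\frac1N\sum_i\int_0^{H_i'z}\{G_i(s)-G_i(0)\}\,ds-\mu'z+\frac a2\nu^2.$$
Every integral is nonnegative. Those with $\|H_i\|\le N^{1/3}$ are at least $c(H_i'z)^2$, because $N^{1/3}\nu\to0$. By (1) and $\|\mu\|\le C\nu/\ln N$, the expectation is at least $c\nu^2$.

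The $i$th random term of $\mathcal L(z)-\mathcal L(0)$ is bounded by $|H_i'z|/N$, and the squares of these bounds sum to at most $C\nu^2/N$. By Hoeffding's inequality, $\mathcal L(z)-\mathcal L(0)$ exceeds half its mean except with probability $2e^{-cM\ln^2N}$.

Take a union bound over a $(\nu/N)$-net of the sphere with at most $(3N)^M$ points. The function $\mathcal L$ is $C$-Lipschitz on the ball, and $\nu/N=o(\nu^2)$. Hence, with probability $1-o(N^{-2})$, $\mathcal L>\mathcal L(0)$ on the whole sphere, and then $\|u\|<\nu$.

Applied to each coordinate of $\sigma$ at level $\ln N/(2\sqrt N)$, Hoeffding's inequality also gives $\mathbb P(\|\sigma\|>\nu/2)\le2Me^{-c\ln^2N}=o(N^{-2})$. Since $\|J^{-1}\mu\|\le\nu/2$, the bound on $\Delta$ follows. ∎

**Lemma A.2.** *For each $i$ there are $L_i\le U_i$ in $[-\kappa\nu,\kappa\nu]$, depending only on $(e_j)_{j\ne i}$, such that*
$$H_i'u=\min\{\max(e_i,L_i),U_i\}.$$
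*Moreover, (A.2) holds.*

*Proof.* Fix the other errors. For $|v|\le\nu\|H_i\|$, let $\phi(v)$ be the minimum of
$$\sum_{j\ne i}\rho_\tau(e_j-H_j'z)+\frac{Na}2\|\psi+z\|^2$$
over $\|z\|\le\nu$ with $H_i'z=v$. The function $\phi$ is strictly convex and does not involve $e_i$. The fitted value $H_i'u$ minimizes $\phi(v)+\rho_\tau(e_i-v)$.

Let $U_i$ minimize $\phi(v)-\tau v$, and let $L_i$ minimize $\phi(v)+(1-\tau)v$. By compactness and strict convexity, both exist, are unique and depend continuously on the other errors. Adding their two optimality inequalities gives $L_i\le U_i$.

Up to additive constants, $\phi(v)+\rho_\tau(e_i-v)$ equals the first of these functions for $v\le e_i$ and the second for $v\ge e_i$. Its minimizer is therefore $U_i$ if $e_i>U_i$, is $L_i$ if $e_i<L_i$, and is $e_i$ otherwise. This proves the formula and the equality in (A.2).

Finally, any $M+1$ of the vectors $H_i$ satisfy a nontrivial linear relation $\sum_ic_iH_i=0$. If the corresponding residuals $e_i-H_i'u$ all vanished, we would have $\sum_ic_ie_i=0$. This has probability zero, since the errors are independent and have densities. Almost surely, then, at most $M$ residuals vanish, which is the inequality in (A.2). ∎
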